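# Measuring the Gap Between Ideal Noise Correction and Ideal Sample Selection: An Exact Rate in the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise correction can fail even when the transition matrix $T$ is known. Feng et al. attribute part of this failure to the information destroyed by label noise. They observe that correction approaches ideal sample selection as each instance receives more labels. We determine how far this remedy can go. With $m$ labels per instance, the worst-case accuracy gap between ideal sample selection and the best use of the oracle $T$ is

$$\Theta\Big(m^{-1/4}\exp\big(-\tfrac12(Dm+\zeta\sqrt m)\big)\Big).$$

Here $D$ is the smallest Kullback–Leibler divergence between two rows of $T$, and $\zeta$ is an explicit Gaussian quantile. The gap in Brier score is the square of this rate. The upper bounds hold against every learner, on every distribution and at every sample size. The lower bounds apply to every correction method, and match up to constant factors. Under symmetric noise, voting on the labels first more than doubles the number required asymptotically. If the selector may also use all $m$ labels, the worst-case gap never shrinks.

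## 1. Introduction

Learning with noisy labels has two main families of methods. *Noise correction* models the corruption through a transition matrix $T$ [2, 3], while *sample selection* tries to discard the corrupted labels. Feng et al. [1] showed that Forward Correction degrades even with the oracle $T$. One of their explanations is that a noisy label carries no more information about the true hypothesis than a clean one.

Their final experiment [1, Sec. 5.3] tests this explanation by comparing correction with an ideal selector that recognises every clean label. As the number of labels per instance grows from one to ten, the accuracy of correction approaches that of the selector. Their information inequality does not say whether this must happen in general, or how fast a better method could make it happen.

A natural guess is that the rate is the error of a majority vote. However, a union bound over the voted labels grows with the sample size, and an arbitrary learner may be sensitive to a single wrong label. We show that a rate uniform in the sample size exists, and that it differs from this guess. The analysis has three parts:

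1. A **macroscopic analysis** gives the worst-case gap in accuracy and in Brier score, up to constant factors.
2. A **microscopic analysis** proves an inequality about two samples. It yields the upper bounds without any measure of model complexity.
3. A **fundamental analysis** turns an information advantage into a learning problem on which no correction method can keep up.

## 2. Related Work

**Learning with a Known Transition Matrix.** Corrected losses have consistency and generalisation guarantees [2, 3]. Van Rooyen and Williamson [4] compare corruption processes through upper and lower bounds on the risk. These results concern a given hypothesis class or a given lower-bound argument. We bound the difference between actual risks, uniformly over learners.

**Repeated Labels.** Khetan et al. [5] prove a VC bound that depends on the number of labels per instance. Their experiments include an oracle that keeps every instance with at least one correct label. Cheng et al. [6] compare aggregated and separate labels in parametric models, and Hanada and Futami [7] study calibration from several unreliable labels. I know of no earlier determination of the gap studied here, even of its exponent.

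**Information-Theoretic Tools.** Rejecting on a likelihood margin is Forney's decoding with erasures [8]. The quantity $\beta_m$ below has the form of Strassen's expansion for hypothesis testing [9], and Lemma A.1(b) is a standard estimate [10]. The lower bound uses wiretap coding and soft covering [11, 12, 13]. The information advantage it exploits is studied as a channel ordering in [14]. Interpolating between channels and integrating a bounded potential are familiar from coding theory [15, 16]. The new ingredients are the two-sample inequality of Theorem 4.3 and the construction that matches it.

## 3. Problem Setting and Preliminaries

### 3.1 Problem Formulation

Let $\mathcal X$ be a finite set of any size, and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The pairs $(X_i,Y_i)$, $i\le n$, are drawn independently from a distribution $\mathcal D$. Given $(X,Y)=(x,k)$, noisy labels are independent draws from the row $T_k(x)$ of a known matrix $T(x)$.

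**Assumption 3.1 (Positive Noise with Distinct Rows).** The matrices $T(x)$ lie in a fixed finite set $\mathcal T$. Each has positive entries and distinct rows.

This allows instance-dependent noise with finitely many groups. The diagonal dominance assumed in [1] implies distinct rows, and invertibility is not needed. Throughout, $c$ and $C$ are positive constants that depend only on $\mathcal T$ and may change between lines. Logarithms are natural.

### 3.2 The Two Ideal Paradigms

Both kinds of learner see the $n$ instances and know $T(\cdot)$.

- A **selection learner** has one noisy label per instance, and an oracle deletes it if it is wrong. It therefore sees $S_i=Y_i$ with probability $T_{Y_iY_i}(X_i)$, and $S_i=\bot$ otherwise.
- A **correction learner** sees $m$ noisy labels per instance and may process them in any way. This includes Forward Correction with any regulariser.

### 3.3 Evaluation Metrics

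Accuracy (ACC) is the probability that a possibly randomised prediction equals the clean label of a fresh sample. Since a constant predictor can be calibrated, we measure posterior quality by the Brier score $\mathrm{BS}=\mathbb E\|\hat p(X)-\mathbf e_Y\|_2^2$. Both metrics are averaged over the training set. Define

$$\Gamma_{\rm ACC}(m)=\sup_{\mathcal X,\,T(\cdot),\,n,\,A}\ \inf_B\ \sup_{\mathcal D}\ \big[\mathrm{ACC}(A,\mathcal D)-\mathrm{ACC}(B,\mathcal D)\big],$$

where $A$ is a selection learner and $B$ is a correction learner. Define $\Gamma_{\rm BS}(m)$ in the same way from $\mathrm{BS}(B,\mathcal D)-\mathrm{BS}(A,\mathcal D)$. A single $B$ must therefore match $A$ on all distributions at once.

## 4. Theoretical Analysis of the Gap

### 4.1 Theoretical Framework

Fix $T\in\mathcal T$ and a class $k$. Let $P_k=T_k^{\otimes m}$ be the law of the $m$ labels. The *margin* of class $k$ at $o\in\mathcal Y^m$ is

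$$\lambda_k(o)=\min_{l\ne k}\log\frac{P_k(o)}{P_l(o)}.$$

Let $D_k=\min_{l\ne k}\mathrm{KL}(T_k\|T_l)$, and let $\mathcal L_k$ be the set of minimisers. Let $(N_l)_{l\in\mathcal L_k}$ be a centred Gaussian vector with the covariance of $(\log (T_{kj}/T_{lj}))_{l\in\mathcal L_k}$ under $j\sim T_k$. Define $\zeta_k$ by

$$P\Big(\min_{l\in\mathcal L_k}N_l>\zeta_k\Big)=T_{kk}.$$

Appendix A shows that the solution is unique.

**Definition 4.1 (Critical Error Level).** Let $D$ be the minimum of $D_k$ over all pairs $(T,k)$. Let $\zeta$ be the minimum of $\zeta_k$ over the pairs attaining $D$. Set

$$\beta_m=m^{-1/2}\exp(-Dm-\zeta\sqrt m).$$

**Interpretation.** Suppose we accept class $k$ when its margin is large, with the threshold chosen to accept as often as the ideal selector does. Then $\beta_m$ is the scale of the false acceptance probability. For two classes with flip rate $\rho<1/2$,

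$$D=(1-2\rho)\log\tfrac{1-\rho}{\rho},\qquad \zeta=2z_\rho\sqrt{\rho(1-\rho)}\,\log\tfrac{1-\rho}{\rho},$$

where $z_\rho$ is the $\rho$-quantile of the standard normal law.

### 4.2 Macroscopic Analysis: The Size of the Gap

**Theorem 4.2 (Exact Order of the Gap).** *Under Assumption 3.1, for every $m\ge1$:*

*(a) **Accuracy:** $c\sqrt{\beta_m}\le\Gamma_{\rm ACC}(m)\le C\sqrt{\beta_m}$.*

*(b) **Posterior quality:** $c\,\beta_m\le\Gamma_{\rm BS}(m)\le C\beta_m$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix E.

**The Number of Labels.** To guarantee an accuracy gap of at most $\varepsilon$, it is necessary and sufficient to collect $(2/D+o(1))\log(1/\varepsilon)$ labels per instance. This number does not depend on the sample size or on the capacity of the model. The trend observed in [1] can thus be guaranteed for a suitable correction learner, but no finite $m$ closes the gap.

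### 4.3 Microscopic Analysis: Exchanging Two Samples

We imitate the selector by a *rejection channel* $R$. For large $m$, Appendix A provides thresholds $t_k=D_km+\zeta_k\sqrt m+O(1)$, positive and depending on $T$, such that

$$T_{kk}+m^{-1/2}\le P_k(\lambda_k>t_k)\le T_{kk}+Cm^{-1/2}.\tag{1}$$

The channel $R$ reports all $m$ labels if $\lambda_k>t_k$ for some $k$, and reports $\bot$ otherwise. We also reserve a block $\tilde Y$ of $K-1$ further noisy labels.

Define a weight and a potential by

$$w(p)=p+\sum_{T,k}\min\Big(pe^{t_k},\frac1{pe^{t_k}}\Big)^{1/2},\qquad \psi(p)=\int_p^1(y-p)\frac{w(y)}{y^2}\,dy,\qquad \Psi(v)=\sum_k\psi(v_k).$$

Then $\psi$ is convex on $[0,1]$ with $\psi''(p)=w(p)/p^2$, and

$$0\le\psi\le\int_0^1\frac{w(y)}y\,dy\le1+4K|\mathcal T|.\tag{2}$$

For a function $\Phi$ on the simplex, write $\Phi[Y\mid Z]=\mathbb E\,\Phi(P(Y\in\cdot\mid Z))$.

**Theorem 4.3 (Exchange Inequality).** *Let $m$ be large, and let $(Y_0,Y_1)$ have any joint law. For $i=0,1$, generate $S_i$, $R_i$ and $\tilde Y_i$ from $Y_i$ using a matrix $T^i\in\mathcal T$ and independent randomness. Put*

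$$p_k=P(Y_1=k),\qquad q^k=P(Y_0\in\cdot\mid Y_1=k),\qquad q=\sum_kp_kq^k,\qquad J=\sum_{k:\,p_k>0}w(p_k)\|q^k-q\|_1^2.$$

*(a) **Forward loss:** If $\Phi$ is convex on $\mathbb R^K$ with a 1-Lipschitz gradient, then*

$$\Phi[Y_0\mid S_1]-\Phi[Y_0\mid R_1]\le C\beta_mJ,\qquad \Phi[Y_0\mid S_1,\tilde Y_1]-\Phi[Y_0\mid R_1,\tilde Y_1]\le C\beta_mJ.$$

*(b) **Reverse gain:** For $Z_0=S_0$ and for $Z_0=R_0$,*

$$\Psi[Y_1\mid Z_0,\tilde Y_0]-\Psi[Y_1\mid Z_0]\ge cJ.$$

The proof is in Appendix B.

**Why the Sample Size Disappears.** Regard sample 0 as a test point and sample 1 as a training point. Replacing the selector by $R$ on sample 1 hurts only if the two labels are dependent. In that case, extra labels on sample 0 would be informative about sample 1. The two samples are exchangeable, so each loss can be charged to an increase of $\Psi$. By (2), the total increase is bounded independently of both $n$ and $m$.

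### 4.4 Fundamental Analysis: From Information to Accuracy

**Theorem 4.4 (Information Advantage Forces a Gap).** *Let $\xi$ be uniform on a finite set. Let $\eta$ be a random probability vector with finitely many values, and put $\bar\eta=\mathbb E[\eta\mid\xi]$. Given $(\xi,\eta)$, draw $Y\sim\eta$, and let $V$ and $W$ be the outputs of two finite channels on input $Y$. Suppose that*

$$I(\eta;W\mid\xi)<I(\eta;V\mid\xi).$$

*Then there are finite classes of distributions, one for each $n$, with the following properties as $n\to\infty$. The true distribution is drawn uniformly from the class.*

*(a) Some learner with $n$ samples labelled through $V$ identifies the true distribution with probability $1-o(1)$. It has $\mathrm{ACC}\ge\mathbb E\max_k\eta_k-o(1)$ and $\mathrm{BS}\le1-\mathbb E\|\eta\|_2^2+o(1)$.*

*(b) Every learner with $n$ samples labelled through $W$, even one that knows the class, has $\mathrm{ACC}\le\mathbb E\max_k\bar\eta_k+o(1)$ and $\mathrm{BS}\ge1-\mathbb E\|\bar\eta\|_2^2-o(1)$.*

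The proof is in Appendix D.

**The Role of Inherent Uncertainty.** The hard problem has two kinds of instance. On *witness* instances, one class is so rare that $m$ noisy labels often cannot confirm it. The selector gains order $\beta_m$ nats per sample there. On *target* instances, two classes differ in probability by a small amount $\gamma$. These instances reveal only order $\gamma^2$ nats, but are worth order $\gamma$ in accuracy. Taking $\gamma^2$ to be a small multiple of $\beta_m$ gives the square root in Theorem 4.2.

**Corollary 4.5 (Voting and Stronger Selectors).** *Consider symmetric noise with flip rate $0<\rho<1-1/K$. Put $D_{\rm ch}=-\log\sum_j\sqrt{T_{1j}T_{2j}}$.*

*(a) If the correction learner sees only the plurality label, with ties broken uniformly, the accuracy gap is at least $\exp(-D_{\rm ch}m/2-o(m))$. Moreover, $D>2D_{\rm ch}$.*

*(b) If the selector reveals $Y$ whenever at least one of the $m$ labels is correct, the accuracy gap equals $1-1/K$ for every $m$.*

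The proof is in Appendix F.

**The Cost of Voting.** For $K=10$ and $\rho=1/2$, we have $D=\frac49\log9$ and $D_{\rm ch}=\log\frac97$. As $\varepsilon\to0$, voting first therefore needs at least $3.88$ times as many labels.

**The Choice of Baseline.** Part (b) concerns the oracle baseline of [5], against which no uniform guarantee is possible. At $m=1$ the two selectors coincide. With a single label, selection can thus be almost perfect while every method using the oracle $T$ is close to chance.

## 5. Conclusion

With $m$ labels per instance, the best use of the oracle matrix trails ideal sample selection by $\Theta(\sqrt{\beta_m})$ in worst-case accuracy and by $\Theta(\beta_m)$ in Brier score. No loss, optimiser or regulariser can improve these rates.

The results are statistical. The matching learner comes from a minimax argument and is not claimed to be efficient, nor is Forward Correction claimed to attain the rate. The constants depend on $\mathcal T$, and matrices with zero entries are not covered.

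## Appendix A. Estimates for the Margin

We use the Berry–Esseen theorem for convex sets [17]. For $m$ independent copies of a bounded centred random vector, the sum divided by $\sqrt m$ and the Gaussian with the same covariance give every convex set the same probability up to $O(m^{-1/2})$, uniformly over the set. A singular covariance is handled by restricting to its range.

Write $G_k(t)=P_k(\lambda_k>t)$ and $\tau_k=D_km+\zeta_k\sqrt m$.

**Lemma A.1.** *The following hold for every $T\in\mathcal T$ and every class $k$.*

*(a) $G_k(t)-G_k(t+u)\le C(1+u)/\sqrt m$ for all $t$ and all $u\ge0$.*

*(b) $P_l(\lambda_k>t)\le Ce^{-t}/\sqrt m$ for all $t$ and all $l\ne k$.*

*(c) For every $a>0$ there is $u>0$ such that, for all large $m$,*

$$G_k(\tau_k-u)\ge T_{kk}+a/\sqrt m,\qquad G_k(\tau_k+u)\le T_{kk}-a/\sqrt m.$$

*Proof.* **1. Anti-Concentration.** Under $P_k$, the variable $U_l=\log(P_k/P_l)$ is a sum of $m$ independent bounded terms. The terms have positive variance, because the rows are positive and distinct. Hence

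$$P_k(t<U_l\le t+u)\le C(1+u)/\sqrt m.$$

A union bound over $l$ gives (a). For (b),

$$P_l(\lambda_k>t)\le\mathbb E_{P_k}\big[e^{-U_l};\,U_l>t\big]\le\sum_{i\ge0}e^{-t-i}\,C/\sqrt m.$$

**2. Gaussian Approximation.** By Hoeffding's inequality, $\lambda_k=\min_{l\in\mathcal L_k}U_l$ except with $P_k$-probability at most $Ce^{-cm}$. Put $g(z)=P(\min_{l\in\mathcal L_k}N_l>z)$. Then, uniformly in $z$,

$$G_k(D_km+z\sqrt m)=g(z)+O(m^{-1/2}).$$

**3. Slope at the Quantile.** The function $g$ is continuous and nonincreasing, with limits 1 and 0. Write $N$ as a linear image of a standard Gaussian vector. This exhibits $g$ as a marginal of a log-concave function, so $g$ is log-concave [18].

Choose $z_1<z_2$ with $g(z_1)>g(z_2)>T_{kk}$. Log-concavity gives $g(z')\le g(z)e^{-c(z'-z)}$ whenever $z_2\le z\le z'$. Thus $\zeta_k$ is unique, and for small $h>0$,

$$g(\zeta_k-h)\ge T_{kk}e^{ch},\qquad g(\zeta_k+h)\le T_{kk}e^{-ch}.$$

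Taking $h=u/\sqrt m$, with $u$ a large constant, proves (c). ∎

Set $t_k=\tau_k-u$, where $u$ comes from (c) with $a=1$. Parts (a) and (c) give (1). For large $m$ we also have, for every $T$ and $k$,

$$e^{-t_k}/\sqrt m\le C\beta_m,\qquad P(R=\bot\mid Y=k)\ge c,\qquad P(S=\bot\mid Y=k)\ge c.\tag{3}$$

The first bound follows from Definition 4.1. The other two follow from (1), part (b) and $T_{kk}<1$.

## Appendix B. Proof of Theorem 4.3

Discard the classes with $p_k=0$. Note that $p\le w(p)\le C$. Also, changing $p$ by a factor of at most $L$ changes $w(p)$ by a factor of at most $L$.

### B.1 Forward Loss

Put $r_k=T^1_{kk}$ and $d_k=\sum_lp_l\|q^k-q^l\|_1$.

**1. Normalising the Potential.** Let $q^\bot=P(Y_0\in\cdot\mid S_1=\bot)$. By (3), it is a mixture of the $q^l$ with weights at most $Cp_l$. Hence $\|q^k-q^\bot\|_2\le Cd_k$.

Subtracting an affine function from $\Phi$ does not change the difference to be bounded. We may therefore assume $\Phi\ge0$ on $\mathbb R^K$ and $\Phi(q^\bot)=0$. Put $h_k=\sqrt{\Phi(q^k)}$. Smoothness gives $h_k\le Cd_k$ and $\|\nabla\Phi(q^k)\|_2\le\sqrt2\,h_k$. Moreover,

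$$\Phi[Y_0\mid S_1]=\sum_kp_kr_kh_k^2.$$

**2. Raising the Threshold for Rare Classes.** Define

$$A_k=\{\lambda_k>\max(t_k,\log(1/p_k))\}.$$

These events are determined by $R_1$. They are disjoint, since at most one margin is positive. Put $g_k=P_k(A_k)$ and $\epsilon_k=\max_{l\ne k}P_l(A_k)$. Lemma A.1(b) gives

$$\epsilon_k\le Cm^{-1/2}\min(e^{-t_k},p_k).$$

Let $\mu_k=P(A_k)\ge p_kg_k$, and let $\hat q^k$ be the law of $Y_0$ given $A_k$. Then

$$\mu_k(\hat q^k-q^k)=\sum_{l\ne k}p_lP_l(A_k)(q^l-q^k),$$

and this vector has norm at most $\epsilon_kd_k$. The tangent inequality at $q^k$ gives

$$\mu_k\Phi(\hat q^k)\ge p_kg_kh_k^2-2\epsilon_kh_kd_k.$$

This also holds when $\mu_k=0$, with the left side read as zero. By Jensen's inequality and $\Phi\ge0$, we have $\Phi[Y_0\mid R_1]\ge\sum_k\mu_k\Phi(\hat q^k)$. Therefore

$$\Phi[Y_0\mid S_1]-\Phi[Y_0\mid R_1]\le\sum_k\big[p_k(r_k-g_k)h_k^2+2\epsilon_kh_kd_k\big].\tag{4}$$

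**3. Common Classes.** If $p_k\ge e^{-t_k}$, then $r_k-g_k\le-m^{-1/2}$ by (1). Maximising over $h_k$ and using (3), the $k$-th term of (4) is at most

$$\frac{\sqrt m\,\epsilon_k^2}{p_k}d_k^2\le C\beta_m\frac{e^{-t_k}}{p_k}d_k^2\le C\beta_mw(p_k)d_k^2.$$

**4. Rare Classes.** If $p_k=e^{-t_k-u}$ with $u>0$, then $r_k-g_k\le C(1+u)/\sqrt m$ by (1) and Lemma A.1(a). The $k$-th term is at most

$$\frac{C(1+u)p_k}{\sqrt m}d_k^2\le C\beta_m(1+u)e^{-u}d_k^2\le C\beta_mw(p_k)d_k^2,$$

because $w(p_k)\ge e^{-u/2}$.

**5. Summing.** So far (4) is at most $C\beta_m\sum_kw(p_k)d_k^2$. Conditioning on a value of $\tilde Y_1$ leaves every $q^k$ unchanged and multiplies every $p_k$ by a factor in $[c,C]$. The same bound therefore holds when $\tilde Y_1$ is observed. Finally,

$$d_k^2\le2\|q^k-q\|_1^2+2\sum_lp_l\|q^l-q\|_1^2.$$

Together with $p\le w(p)\le C$, this gives $\sum_kw(p_k)d_k^2\le CJ$. ∎

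### B.2 Reverse Gain

**1. The Reserved Labels Separate Distributions.** Let $\tilde T$ be the channel from $Y_0$ to $\tilde Y_0$, and fix $k$. For each $l\ne k$, choose a function $f_l$ on $\mathcal Y$ with mean 1 under $T^0_k$ and mean 0 under $T^0_l$. Apply these $K-1$ functions to the $K-1$ reserved labels and multiply the results. The product has mean 1 under class $k$ and mean 0 under every other class. Hence the rows of $\tilde T$ are linearly independent, and $\|\tilde T^\top v\|_1\ge c\|v\|_1$ for all $v$.

**2. Restricting to Rejected Samples.** By convexity, every value of $Z_0$ contributes a nonnegative amount to the difference in (b). We keep only $Z_0=\bot$, which has probability at least $c$. By (3), the numbers $s_l=P(Z_0=\bot\mid Y_0=l)$ lie in $[c,1]$. Put

$$p_k'=P(Y_1=k\mid Z_0=\bot),\qquad p_k''=P(Y_1=k\mid Z_0=\bot,\tilde Y_0).$$

Both lie in $[cp_k,Cp_k]$, because all the likelihoods involved lie in $[c,1]$. Thus $\psi''\ge cw(p_k)/p_k^2$ between them. Taking expectations given $Z_0=\bot$, we have $\mathbb Ep_k''=p_k'$. Taylor's formula and Jensen's inequality give

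$$\mathbb E\psi(p_k'')-\psi(p_k')\ge c\,w(p_k)\big(\mathbb E|p_k''/p_k'-1|\big)^2.$$

**3. Reversing the Conditioning.** Let $\sigma(v)=(s_lv_l)_l/\langle s,v\rangle$. By Bayes' rule,

$$\mathbb E|p_k''/p_k'-1|=\big\|\tilde T^\top(\sigma(q^k)-\sigma(q))\big\|_1.$$

The inverse of $\sigma$ has the same form, with weights $1/s_l$, and is $C$-Lipschitz on the simplex. By Step 1, the last display is at least $c\|q^k-q\|_1$. Summing over $k$ proves (b). ∎

## Appendix C. Proof of Theorem 4.2: Upper Bounds

Both gaps are bounded and nonincreasing in $m$. It therefore suffices to prove Theorem 4.2 for large $m$. Since $\beta_m\le C\beta_{m+K-1}$, we may give the correction learner $m+K-1$ labels.

**1. Reduction to a Prior.** Fix $\mathcal X$, $T(\cdot)$, $n$ and $A$. Represent $B$ by one probability vector for each dataset and test point. For accuracy, this vector is the law of the predicted label. These rules form a compact convex set.

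Average the difference in scores over a finitely supported prior on $\mathcal D$. The result is continuous, convex in $B$ and linear in the prior. By the minimax theorem for convex–concave functions with one compact domain [19], we may exchange the minimum over $B$ with the supremum over priors.

Under a fixed prior, $A$ is no better than the Bayes rule for its data. Given observations $O$, the Bayes accuracy is $\Phi[Y_0\mid X_0,O]$ with $\Phi(v)=\max_kv_k$. The Bayes Brier score is $1-2\Phi[Y_0\mid X_0,O]$ with $\Phi(v)=\frac12\|v\|_2^2$. It remains to compare these quantities for the two kinds of data.

**2. A Two-Parameter Interpolation.** Draw $\mathcal D$ from the prior, and then draw $(X_i,Y_i)$, $0\le i\le n$, independently from $\mathcal D$. For each training sample, toss two independent coins:

- The first shows $S_i$ with probability $\theta$, and shows $R_i$ otherwise.
- The second shows $\tilde Y_i$ with probability $\omega$.

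Let $O_i$ consist of $X_i$, both coins and whatever is shown. Put

$$F_\Phi(\theta,\omega)=\Phi[Y_0\mid X_0,O_1,\dots,O_n].$$

The coins are observed, so the value given the coins does not depend on $(\theta,\omega)$. Hence $F_\Phi$ is a polynomial.

**3. Comparing Derivatives.** Let $H=(X_0,X_1,O_2,\dots,O_n)$. Differentiating and using the symmetry of the training samples,

$$\begin{aligned}\tfrac1n\partial_\theta F_\Phi={}&(1-\omega)\big(\Phi[Y_0\mid H,S_1]-\Phi[Y_0\mid H,R_1]\big)\\&+\omega\big(\Phi[Y_0\mid H,S_1,\tilde Y_1]-\Phi[Y_0\mid H,R_1,\tilde Y_1]\big).\end{aligned}$$

Differentiate $F_\Psi$ in $\omega$ in the same way, and then swap samples 0 and 1. The swap preserves the joint law and the information in $H$, so

$$\begin{aligned}\tfrac1n\partial_\omega F_\Psi={}&\theta\big(\Psi[Y_1\mid H,S_0,\tilde Y_0]-\Psi[Y_1\mid H,S_0]\big)\\&+(1-\theta)\big(\Psi[Y_1\mid H,R_0,\tilde Y_0]-\Psi[Y_1\mid H,R_0]\big).\end{aligned}$$

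Apply Theorem 4.3 conditionally on $H$, with $T^i=T(X_i)$. For every convex $\Phi$ with a 1-Lipschitz gradient,

$$\partial_\theta F_\Phi\le C\beta_m\,n\,\mathbb EJ\le C\beta_m\,\partial_\omega F_\Psi.$$

**4. Integrating.** Integrate over $[0,1]^2$ and use (2). Since $F_\Phi$ is nondecreasing in $\omega$,

$$F_\Phi(1,0)-F_\Phi(0,1)\le\int_0^1\big[F_\Phi(1,\omega)-F_\Phi(0,\omega)\big]\,d\omega\le C\beta_m.\tag{5}$$

The data at $(1,0)$ are those of the selection learner. The data at $(0,1)$ can be computed from $m+K-1$ noisy labels per instance. Taking $\Phi(v)=\frac12\|v\|_2^2$ proves the Brier bound.

**5. Smoothing the Maximum.** For $\alpha>0$, put

$$\Phi_\alpha(v)=\max_{a\in\Delta^{K-1}}\Big\{\langle a,v\rangle-\frac\alpha2\|a\|_2^2\Big\}.$$

This function is convex, has a $(1/\alpha)$-Lipschitz gradient, and lies between $\max_kv_k-\alpha/2$ and $\max_kv_k$. Applying (5) to $\alpha\Phi_\alpha$ bounds the accuracy gap by $\alpha/2+C\beta_m/\alpha$. Take $\alpha=\sqrt{\beta_m}$. ∎

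## Appendix D. Proof of Theorem 4.4

**1. A Random Class.** Choose rates with

$$I(\eta;W\mid\xi)<\nu_1<\nu<\nu_2<I(\eta;V\mid\xi).$$

An instance is a uniformly random pair consisting of a type $\xi$ and an index in $\{1,\dots,n^3\}$. Put $L=\lceil e^{n\nu}\rceil$. For each $j\le L$ and each instance $x$, draw a posterior $\eta^j(x)$ independently from the law of $\eta$ given the type of $x$. Let the true hypothesis $M$ be uniform on $\{1,\dots,L\}$.

The indices of $X_0,\dots,X_n$ are distinct with probability $1-O(1/n)$. We condition on this event, which leaves the types $\xi_i$ independent and uniform.

**2. Identification Through $V$.** Put

$$\Lambda_j=\prod_{i=1}^n\frac{P(V_i\mid\eta^j(X_i))}{P(V_i\mid\xi_i)}.$$

By the law of large numbers, $\Lambda_M>e^{n\nu_2}$ with probability $1-o(1)$. Each $\Lambda_j$ with $j\ne M$ has mean 1. By Markov's inequality, the probability that any of them exceeds $e^{n\nu_2}$ is at most $Le^{-n\nu_2}=o(1)$. Maximum likelihood therefore identifies $M$ with probability $1-o(1)$.

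**3. Soft Covering Through $W$.** Given the instances, let $Q$ be the product law $P(Y_0\mid\xi_0)\prod_iP(W_i\mid\xi_i)$ for $(Y_0,W_1,\dots,W_n)$. Let $\Lambda_j'$ be the density of hypothesis $j$ with respect to $Q$. Given the class, the true density is $L^{-1}\sum_j\Lambda_j'$.

At a fixed outcome, the $\Lambda_j'$ are independent with mean 1 over the draw of the class. Split each according to whether it exceeds $e^{n\nu_1}$. The average of the small parts has variance at most $e^{n\nu_1}/L$. Bounding the large parts by their mean gives

$$\mathbb E\,\mathbb E_Q\Big|\frac1L\sum_j\Lambda_j'-1\Big|\le\sqrt{e^{n\nu_1}/L}+2P\big(\Lambda_M'>e^{n\nu_1}\big).$$

The last probability is under the true law. It tends to zero by the law of large numbers, since the factor for $Y_0$ is bounded above by a constant.

**4. Fixing the Class.** The following quantities all tend to zero in expectation over the class:

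- the probability of misidentifying $M$ through $V$;
- the total variation distance from $Q$, averaged over the instances;
- the absolute deviations of the averages of $\max_k\eta^j_k(x)$ and $\|\eta^j(x)\|_2^2$ over $(j,x)$ from their means.

Fix classes for which their sum tends to zero. Predicting with the identified hypothesis gives (a). Under $Q$, the label $Y_0$ has law $\mathbb E[\eta\mid\xi=\xi_0]$ given everything the learner sees. Both scores are bounded, so (b) follows. ∎

## Appendix E. Proof of Theorem 4.2: Lower Bounds

Use the same matrix $T$ at every instance, and fix a class $k$. Apply Theorem 4.4 with $V=S$ and two equally likely types. In Steps 1 and 2, $W$ is any channel, with rows $P_l$.

**1. Witness Instances.** Let $\pi$ be uniform on the classes other than $k$, and let $0<p\le1/2$. On this type, $\eta$ equals $\pi$ or $(1-2p)\pi+2p\,\mathbf e_k$ with equal probability.

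The event $S=k$ has probability $T_{kk}p$ and reveals $\eta$. Writing $I_S$ and $I_W$ for the mutual informations on this type, we get

$$I_S\ge T_{kk}\,p\log2.\tag{6}$$

Put $Q=\sum_l\pi_lP_l$ and $Q_p=(1-p)Q+pP_k$. The two conditional laws of $W$ are $Q_p\pm p(P_k-Q)$. For $|y|\le1$,

$$\frac{(1+y)\log(1+y)+(1-y)\log(1-y)}2=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le y^2\log2.\tag{7}$$

Consequently,

$$I_W\le p^2\log2\,\sum_o\frac{(P_k(o)-Q(o))^2}{Q_p(o)}.\tag{8}$$

**2. Target Instances.** On this type, $\eta=\frac{1\pm\gamma}2\mathbf e_1+\frac{1\mp\gamma}2\mathbf e_2$ with a uniform sign, where $0<\gamma\le1$. By (7) and data processing, $W$ carries at most $\gamma^2\log2$ nats about $\eta$.

Knowing $\eta$ improves accuracy on this type by $\gamma/2$ and the Brier score by $\gamma^2/2$. On witness instances it cannot hurt. Theorem 4.4 therefore gives

$$I_S-I_W\ge2\gamma^2\log2\quad\Longrightarrow\quad\Gamma_{\rm ACC}\ge\gamma/4\ \text{ and }\ \Gamma_{\rm BS}\ge\gamma^2/4.\tag{9}$$

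**3. Choosing the Rarity.** Now let $W$ be the $m$ noisy labels, and let $(T,k)$ attain $D$ and $\zeta$. Put $p=e^{-t}/(2K)$ with $t\ge0$.

We have $(P_k-Q)^2\le P_k^2+Q^2$, $Q_p\ge\max(Q/2,\,pP_k)$ and $Q\ge P_ke^{-\lambda_k}/K$. Substituting in (8) gives

$$\frac{I_W}{p\log2}\le2p+\mathbb E_{P_k}\min(1,e^{\lambda_k-t})\le2p+G_k(t)+\frac{C_0}{\sqrt m}.$$

The last step sums Lemma A.1(a) over unit intervals below $t$, so $C_0$ does not depend on $t$.

Take $t=\tau_k+u$, where $u$ comes from Lemma A.1(c) with $a=C_0+2$. For large $m$ we have $2p\le m^{-1/2}$, and (6) gives

$$I_S-I_W\ge\frac{p\log2}{\sqrt m}=\frac{e^{-u}\log2}{2K}\,\beta_m.$$

Apply (9) with $\gamma^2=e^{-u}\beta_m/(4K)$. ∎

## Appendix F. Proof of Corollary 4.5

**1. Voting.** The plurality label passes through a symmetric channel. Let $b$ be its off-diagonal entry. For large $m$, all its entries are at least $b$, so (8) gives $I_W\le2p^2\log2/b$.

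Take $p=(1-\rho)b/4$. By (6), the condition in (9) holds with $\gamma=(1-\rho)\sqrt b/4$. The accuracy gap is therefore at least $(1-\rho)\sqrt b/16$.

By symmetry, $D_{\rm ch}$ is the Chernoff information between two rows of $T$. Chernoff's theorem says that the two error probabilities of any test between $T_1^{\otimes m}$ and $T_2^{\otimes m}$ sum to at least $e^{-D_{\rm ch}m-o(m)}$. For the test that asks whether the plurality label is 1, this sum is $Kb$. This proves the bound on the gap. Finally, the strict form of Jensen's inequality gives

$$D=-2\sum_jT_{1j}\log\sqrt{T_{2j}/T_{1j}}>2D_{\rm ch}.$$

**2. Selection from All Labels.** Use a single type, and let $\eta$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_K\}$. The selector obtains $(1-\rho^m)\log K$ nats. The $m$ labels $W$ provide $\log K-H(Y\mid W)$ nats.

With probability $\rho^m$, every label is wrong. The true class then has no votes, so its posterior probability is strictly below $1/K$. Hence

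$$H(Y\mid W)=\mathbb E\big[-\log P(Y\mid W)\big]>\rho^m\log K.$$

By Theorem 4.4, selection reaches accuracy $1-o(1)$, while every correction learner has accuracy at most $1/K+o(1)$. Uniform guessing shows that the gap cannot exceed $1-1/K$. ∎
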